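# When Can Causal Independence Be Made Atemporal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman and Breese (1994) describe causal independence in two ways. In the temporal description, causes update the effect one at a time, in any order. In the atemporal description, causes make independent contributions that a decomposable function combines. We show that the two descriptions are not equivalent, and ask whether a bounded number of hidden states restores the equivalence. For $n$ causes that share a transition matrix, the number of hidden states needed is either eventually constant or exactly $n+1$. Our main theorem gives a necessary and sufficient condition for boundedness, for every finite commuting family of ergodic, diagonalizable transition matrices. The condition is partly arithmetic. For example, a graded effect with rational birth-and-death transitions has a bounded atemporal representation if and only if the Galois group of its characteristic polynomial is abelian.

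## 1 Introduction

An expert who describes many causes of one effect often finds it easiest to say how each cause changes the current state of the effect. Heckerman (1993) based a temporal definition of causal independence on this observation. Inference algorithms favor a different description, in which a commutative and associative operator combines independent contributions (Zhang and Poole, 1996). Contributions can then be combined in arbitrary groups. The noisy-or has both descriptions.

Heckerman and Breese (1994, Theorem 1) state that every temporal interaction has an atemporal form, with a combination function that decomposes in every ordering. As we show in Section 2, this fails for two causes and a binary effect. The counterexample has an easy repair: combine the contributions in a hidden variable, and let the effect be a noisy reading of that variable. We ask when such a repair exists with a number of hidden states that does not grow with the number of causes.

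Several earlier results are related. Heckerman (1993) notes that a temporal interaction can be encoded atemporally if the contributions and the function may be arbitrarily complex. Srinivas (1993) studies unrestricted combination functions, and Zagorecki et al. (2006) study noisy ones. For deterministic functions, Szegedy (1993) shows that bounded communication across every partition of the inputs yields a bounded commutative monoid. Feldman et al. (2010) compare order-independent streaming with tree-shaped aggregation. Closest in form to our question, Evans (2004) characterizes the Markov chains driven by a given transitive group of permutations of the state space. In our problem the monoid is not given, and it need not act on the states of the effect. We know of no earlier criterion for this problem.

Section 3 proves a dichotomy for the number of hidden states. Section 4 determines which side of it an interaction falls on. Sections 5 and 6 apply the criterion.

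## 2 Temporal Interactions

We use the form of the temporal definition in which there is one chain-structured network for each ordering of the causes, and each cause leaves its off state at most once.

The effect has states $0,\dots,k-1$, and is in state $0$ when all causes are off. Distributions are row vectors, and $\delta$ is the point mass at $0$. Causes are binary and come in $m$ types. Turning on a cause of type $r$ updates the effect by a stochastic matrix $K_r$, called its *kernel*. We assume that the kernels commute, so that order is irrelevant. For $m=1$ this is no restriction.

For $j\in\mathbb N^m$, write $K^j=K_1^{j_1}\cdots K_m^{j_m}$ and $|j|=\sum_r j_r$. The interaction $I_n$ has $n$ causes of each type. When $j_r$ causes of type $r$ are on, the effect has distribution $\delta K^j$.

Consider two causes of a binary effect, each with the kernel whose rows both equal $(2/3,1/3)$. The effect is present with probability $1/3$ whenever at least one cause is on. The theorem of Heckerman and Breese would give $e=f(e_1',e_2')$, where the $e_c'$ are independent, equal to $0$ when cause $c$ is off, and Bernoulli$(1/3)$ when it is on. The cases with at most one cause on force $f(0,0)=0$ and $f(1,0)=f(0,1)=1$. With both causes on, we then obtain

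$$p(e=1)\ \ge\ 2\cdot\tfrac13\cdot\tfrac23\ =\ \tfrac49\ >\ \tfrac13 .$$

So no such $f$ exists. The gap in their argument is at their Equation 8, which uses the same noise variables for two different orderings. The conditional-independence assertions do not supply such variables.

## 3 Atemporal Representations with Hidden States

Let $M$ be a finite commutative monoid with identity $1$. We regard distributions on $M$ as elements of the monoid algebra $\mathbb C[M]$, so that their product is convolution.

A *representation* of $I_n$ on $M$ consists of a distribution $\mu_c$ for each cause $c$ and a stochastic *readout* matrix $R$ from $M$ to the states of the effect, such that

$$\mu_A R=\delta K^{j(A)},\qquad \mu_A=\prod_{c\in A}\mu_c, \tag{1}$$

for every set $A$ of causes. Here $j(A)$ counts the causes of each type in $A$. Thus a cause contributes $1$ when off and an independent draw from $\mu_c$ when on. The example of Section 2 is a deterministic *or* followed by a noisy readout.

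Let $h(n)$ be the least size of a monoid that represents $I_n$. Everything in Equation 1 may depend on $n$, and causes of one type may have different distributions. A *uniform representation* instead has one distribution $\mu_r$ per type and satisfies

$$\mu^jR=\delta K^j\qquad\text{for all } j\in\mathbb N^m. \tag{2}$$

Let $h_\infty$ be the least size of a uniform representation, or $\infty$ if there is none. We call the kernels *bounded* if $h_\infty<\infty$.

**Theorem 1** *For every $n$,*

$$\min\{n+1,\,h_\infty\}\ \le\ h(n)\ \le\ \min\{(n+1)^m,\,h_\infty\}.$$

*In particular, $h(n)=\min\{n+1,h_\infty\}$ for a single kernel.*

**Proof:** For the upper bound, use either a uniform representation or one counter per type, with addition truncated at $n$.

The lower bound is a dimension argument of the kind used for probabilistic automata (Paz, 1971). Take a representation with $|M|\le n$. For a set $S$ of causes, let $V_S$ be the span of $\{\mu_A:A\subseteq S\}$. Start with $S=\emptyset$, and add a cause whenever doing so enlarges $V_S$. The process stops with $|S|\le |M|-1<n$, so each type $r$ has a cause outside $S$. Let $\mu_r$ be the distribution of that cause.

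Because the process has stopped, $V_S\mu_r\subseteq V_S$. By Equation 1 and linearity, $(\nu\mu_r)R=(\nu R)K_r$ for every $\nu\in V_S$. Induction from $1\in V_S$ gives Equation 2. Hence $h_\infty\le|M|$. $\square$

Heckerman and Breese also allow the two-argument functions in a nested decomposition to depend on the ordering. This freedom does not help when $n$ is large.

**Proposition 1** *Let $W$ be a set of $w$ hidden states with a distinguished element $1$. Suppose that $I_n$ is represented as above, except that the contributions lie in sets $X_c$ with $1\in X_c\subseteq W$ and are combined by a function $f:\prod_cX_c\to W$. Suppose that $f$ has a nested decomposition for every ordering, in which each two-argument function has $1$ as its identity. If $n\ge (w+1)2^w w^{w^2}$, then $h_\infty\le w$.*

**Proof:** An ordering that ends with $c$ gives a function $F_c$ such that $f(x)=F_c(x_c,f(x'))$, where $x'$ is $x$ with $x_c$ replaced by $1$. By the pigeonhole principle, we can select $w+1$ causes of each type $r$ that share a pair $(X_r,F_r)$.

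Consider the maps $F_r(y,\cdot)$ with $y\in X_r$. A word of at most $w+1$ of these maps, applied to $1$, gives the value of $f$ when its letters are assigned to distinct selected causes. The result therefore does not depend on the order of the letters. Every state reachable from $1$ is reached by a word of length at most $w-1$. Hence the maps commute on the set of reachable states.

They generate a commutative monoid of maps on that set. Each of its elements is determined by its value at $1$, so it has at most $w$ elements. It represents the interaction of the selected causes. Thus $h(w+1)\le w$, and Theorem 1 applies. $\square$

## 4 A Criterion for Bounded Representation

Suppose now that the kernels are diagonalizable over $\mathbb C$. Write $\delta=v_0+\dots+v_d$, where the $v_s$ are nonzero, $v_sK_r=\lambda_{rs}v_s$, and the tuples $(\lambda_{1s},\dots,\lambda_{ms})$ are distinct. Put

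$$\lambda_r=(\lambda_{r0},\dots,\lambda_{rd}),\qquad L(z)=\sum_{s=0}^d z_sv_s\quad(z\in\mathbb C^{d+1}).$$

We multiply and conjugate vectors in $\mathbb C^{d+1}$ coordinatewise, and write $\mathbf 1$ for the all-ones vector. Then $\delta K^j=L(\lambda^j)$.

Let $K_r^*$ be obtained from $K_r$ by keeping its eigenspaces and conjugating its eigenvalues. This matrix is real, but need not be stochastic. For $i,j\in\mathbb N^m$, define

$$p(i,j)=\delta K^i(K^*)^j=L(\lambda^i\bar\lambda^j).$$

We write $p_x$ and $L_x$ for the coordinates at state $x$.

Write $(i',j')\preceq(i,j)$ if, for each $r$, either $(i_r',j_r')=(i_r,j_r)$, or

$$(i_r',j_r')=(i_r-u,\,j_r-u)\ne(0,0)\quad\text{for some integer }u\ge1 .$$

This relation is transitive and is preserved by addition.

A number is *cyclotomic* if it is a rational linear combination of roots of unity. These numbers form a dense subfield of $\mathbb C$. A linear subspace is cyclotomic if it has a basis with cyclotomic entries or, equivalently, is defined by linear equations with cyclotomic coefficients. Let $H_r$ be the smallest cyclotomic subspace of $\mathbb C^{d+1}$ containing $\lambda_r$. Let $H(i,j)$ be the span of all products that have, for each $r$, exactly $i_r$ factors from $H_r$ and $j_r$ factors from $\overline{H_r}$.

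Finally, a kernel is *ergodic* if one of its powers has only positive entries.

**Theorem 2** *Commuting, ergodic, diagonalizable kernels are bounded if and only if the following conditions hold for all $i,j\in\mathbb N^m$ and all states $x$.*

- **(P)** *Positivity: $p_x(i,j)\ge0$.*
- **(S)** *Support: if $p_x(i,j)=0$ and $(i',j')\preceq(i,j)$, then $p_x(i',j')=0$.*
- **(A)** *Arithmetic: if $p_x(i,j)=0$, then $L_x$ vanishes on $H(i,j)$.*

*The conditions are necessary even without ergodicity.*

Commuting ergodic kernels share a stationary distribution $\pi$, which is positive. In that case we index the eigenvectors so that $v_0=\pi$, $\lambda_{r0}=1$, and $|\lambda_{rs}|<1$ for $s\ge1$. Then $p(i,j)\to\pi$ as $|i|+|j|\to\infty$, so only finitely many of the conditions need to be checked.

The proof occupies the next three subsections.

### 4.1 Necessity

Take a uniform representation on $M$. We first simplify $M$, using standard facts about commutative monoid algebras (see Steinberg, 2016).

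Choose $\ell\ge2$ such that $g^{2\ell}=g^\ell$ for all $g\in M$. The map $g\mapsto g^{\ell+1}$ sends $M$ into the submonoid $M'=\{g:g^{\ell+1}=g\}$. Let $\mu_r'$ be the image of $\mu_r$ under this map.

The polynomial $X^{\ell+1}-X$ has distinct roots. Hence the elements of $M'$ act on $\mathbb C[M]$ by commuting diagonalizable operators, and $\mu_r'$ acts diagonalizably. Also, $\mu_r-\mu_r'$ is nilpotent, because

$$(g-g^{\ell+1})^\ell=g^\ell(1-g^\ell)^\ell=0.$$

Thus $\mu_r'$ is the diagonalizable part in the Jordan–Chevalley decomposition of $\mu_r$.

Choose a polynomial $P_r$ with $P_r(X)\equiv\alpha \pmod{(X-\alpha)^{|M|}}$ for every eigenvalue $\alpha$ of $\mu_r$ or of $K_r$. Then $P_r(\mu_r)=\mu_r'$ and $P_r(K_r)=K_r$. Equation 2 extends linearly to polynomials, so it holds with $\mu_r'$ in place of $\mu_r$. We may therefore assume that $M=M'$.

A *character* is a multiplicative map $\chi:M\to\mathbb C$ with $\chi(1)=1$. Its values are $0$ or $\ell$th roots of unity. Because $\mathbb C[M]$ is now semisimple, the characters form a basis for the functions on $M$. Put

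$$g^-=g^{\ell-1},\qquad \nu^\dagger=\sum_g\overline{\nu(g)}\,g^- .$$

Then $\chi(\nu^\dagger)=\overline{\chi(\nu)}$ for every character.

Expand the rows of the readout as $R(g,\cdot)=\sum_\chi\chi(g)R_\chi$. Group the characters into classes according to the tuple $(\chi(\mu_1),\dots,\chi(\mu_m))$. Equation 2 becomes

$$\sum_\chi\prod_r\chi(\mu_r)^{j_r}R_\chi=\sum_s\prod_r\lambda_{rs}^{j_r}v_s .$$

Exponential sequences on $\mathbb N^m$ with distinct bases are linearly independent. Hence, for each $s$, there is a class $C_s$ with tuple $(\lambda_{1s},\dots,\lambda_{ms})$, and the $R_\chi$ in that class sum to $v_s$. In every other class they sum to zero.

Let $\mathcal B$ consist of all $\nu\in\mathbb C[M]$ for which $\chi(\nu)$ is constant on each class. This is a subalgebra that contains the $\mu_r$ and is closed under $\dagger$. Let $\Lambda(\nu)_s$ be the value of $\chi(\nu)$ on $C_s$. Then $\Lambda$ is an algebra homomorphism, and for $\nu\in\mathcal B$,

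$$\Lambda(\mu_r)=\lambda_r,\qquad \Lambda(\nu^\dagger)=\overline{\Lambda(\nu)},\qquad \nu R=L(\Lambda(\nu)). \tag{3}$$

In particular, $p(i,j)=\mu^i(\mu^\dagger)^jR$. This is a distribution, which proves (P). Moreover, $p_x(i,j)=0$ exactly when $R(\cdot,x)$ vanishes on the support $D(i,j)$ of $\mu^i(\mu^\dagger)^j$.

We have $g=gg^-g$ and $g^-=g^-gg^-$. Hence, if $i_r+j_r\ge1$, increasing both $i_r$ and $j_r$ by one can only enlarge $D(i,j)$. This proves (S).

Finally, let $\mathcal B_r$ consist of the elements of $\mathcal B$ supported within the support of $\mu_r$. The equations defining $\mathcal B_r$ have cyclotomic coefficients, and so does the linear map $\Lambda$. Thus $\Lambda(\mathcal B_r)$ is a cyclotomic subspace containing $\lambda_r$, and it contains $H_r$. Consequently, every $z\in H(i,j)$ equals $\Lambda(\nu)$ for some $\nu\in\mathcal B$ supported within $D(i,j)$. If $p_x(i,j)=0$, Equation 3 gives $L_x(z)=(\nu R)_x=0$. This proves (A).

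### 4.2 A Monoid for One Cyclotomic Vector

For the converse, we need a random walk with prescribed eigenvalues. We must control the values of its eigenfunctions approximately everywhere, and exactly wherever a probability has to vanish.

**Lemma 1** *Let $T\ge1$ be an integer, $0<\rho<1$, and $\epsilon>0$. Let $z\in\mathbb C^{d+1}$ have cyclotomic entries, with $z_0=1$ and $|z_s|\le\rho$ for $s\ge1$. There are a finite commutative monoid $M$, a distribution $\mu$ on $M$, and a map $\phi:M\to\mathbb C^{d+1}$ with*

$$\phi_0\equiv1,\qquad\phi(1)=\mathbf 1,\qquad\sum_{g'}\mu(g')\phi(gg')=z\,\phi(g), \tag{4}$$

*such that each $g\in M$ is of at least one of the following kinds.*

- **Far:** *$|\phi_s(g)|\le\rho^{T+1}+\epsilon$ for all $s\ge1$.*
- **Near:** *for some integers $i,j\ge0$, we have $\|\phi(g)-z^i\bar z^j\|_\infty\le\epsilon$, and $\phi(g)$ is a linear combination of the vectors $z^{i'}\bar z^{j'}$ with $(i',j')\preceq(i,j)$.*

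**Proof:** Each $\phi_s$ will be a linear combination of characters that all take the value $z_s$ at $\mu$. Steps 1–3 find the coefficients, and Steps 4–5 build the monoid. Throughout, $s\ge1$ unless stated otherwise.

*Step 1: A rational affine space.* Choose a multiple $q>2T$ of $T!$ such that each $z_s$ lies in the field $F$ generated by the set $Y$ of $q$th roots of unity, and in the interior of the convex hull of $Y$. For a unit $t\in\mathbb Z_q$, let $\sigma_t$ be the automorphism of $F$ that sends each $y\in Y$ to $y^t$. For $w\in\mathbb C^Y$, define the Fourier transform

$$\hat w(t)=\sum_{y\in Y}w(y)y^t\qquad(t\in\mathbb Z_q).$$

Let $\omega\in F\cap(0,1)$ be a number to be chosen in Step 2. Let $A_s$ be the set of pairs $w=(w_1,w_2)\in\mathbb C^Y\times\mathbb C^Y$ such that

$$\sigma_t(\omega)\hat w_1(t)+(1-\sigma_t(\omega))\hat w_2(t)=\sigma_t(z_s)\quad\text{for every unit }t. \tag{5}$$

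This affine space is defined over $\mathbb Q$. To see this, expand the equation for $t=1$ in a rational basis $(\beta_a)$ of $F$. It takes the form $\sum_a\beta_aQ_a(w)=0$, where the $Q_a$ are affine functions with rational coefficients. The equation for $t$ is then $\sum_a\sigma_t(\beta_a)Q_a(w)=0$. The matrix $(\sigma_t(\beta_a))$ is invertible, so $A_s$ is the common zero set of the $Q_a$.

Let $U_s$ consist of the real pairs in $A_s$ for which $w_1$ and $w_2$ each have positive entries and total mass less than $1$. This set is open among the real points of $A_s$, so its rational points are dense in it.

*Step 2: Two points of $A_s$.* For a real vector $w\in\mathbb R^Y$ with $\hat w(1)=z_s$, define $w'$ by

$$\widehat{w'}(t)=\hat w(t)+\frac{\sigma_t(z_s)-\hat w(t)}{\sigma_t(\omega)}\quad\text{for units }t,$$

and $\widehat{w'}(t)=\hat w(t)$ otherwise. Substitution shows that $(w',w)\in A_s$. The vector $w'$ is real, because $\sigma_{-t}$ is the complex conjugate of $\sigma_t$. The correction vanishes at $t=\pm1$.

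We apply this construction to two vectors. The first, $u_s$, has positive entries, total mass less than $1$, and $\hat u_s(1)=z_s$. It exists because $z_s$ is interior to the convex hull of $Y$.

For the second, assign a *degree* to each integer $t$ with $|t|\le T$:

$$\deg t=\begin{cases}(t,0)&t>0,\\ (1,1)&t=0,\\ (0,-t)&t<0.\end{cases}$$

Let $\hat\tau_s(t)=z_s^i\bar z_s^j$ when $|t|\le T$ and $\deg t=(i,j)$, and let $\hat\tau_s$ vanish at all other residues. This defines a real vector $\tau_s$.

The embeddings of the totally real field $F\cap\mathbb R$ are the $\sigma_t$, with $t$ taken up to sign. Together they map it onto the rational span of a basis of Euclidean space, which is dense. We can therefore choose $\omega\in F\cap(0,1)$ with $|\sigma_t(\omega)|$ arbitrarily large for all units $t\ne\pm1$. Doing so makes all the corrections arbitrarily small.

The only units with $|t|\le T$ are $\pm1$. Hence we can fix $\omega$ so that, for every $s$:

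1. The pair $(u_s',u_s)$ lies in $U_s$, so $U_s$ is nonempty.
2. Both transforms of the pair $\theta_s=(\tau_s',\tau_s)\in A_s$ agree with $\hat\tau_s$ for $|t|\le T$, and have modulus at most $\rho^{T+1}$ elsewhere.

*Step 3: Analytic continuation.* A *profile* is an array $\gamma=(\gamma_{bt})$ of nonnegative integers, indexed by $b\in\{1,2\}$ and $t\in\mathbb Z_q$. For a pair $w$, put

$$\psi_w(\gamma)=\prod_{b,t}\hat w_b(t)^{\gamma_{bt}} .$$

Let $\Omega_s$ be the convex open subset of $A_s$ on which every $|\hat w_b(t)|<1$. It contains $U_s$ and $\theta_s$. For $w\in\Omega_s$, the function $\psi_w$ lies in the space $c_0$ of functions on profiles that vanish at infinity. Let $E_s$ be the span of the $\psi_w$ for rational $w\in U_s$.

We claim that $\psi_{\theta_s}$ lies in the uniform closure of $E_s$. Suppose that $\xi\in\ell^1=c_0^*$ annihilates $E_s$. The function

$$w\mapsto\sum_\gamma\xi(\gamma)\psi_w(\gamma)$$

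is holomorphic on $\Omega_s$. By continuity it vanishes on $U_s$, a nonempty open set of real points of $A_s$. It therefore vanishes on all of $\Omega_s$, and in particular at $\theta_s$. The claim follows from the Hahn–Banach theorem.

The approximation can be made exact on finitely many profiles, by a standard argument (see Deutsch, 1966). Let $P$ denote restriction to the profiles with $|\gamma|\le T$. The space $PE_s$ is finite-dimensional, so it contains $P\psi_{\theta_s}$. Choose a linear right inverse $J:PE_s\to E_s$. As $f\in E_s$ tends to $\psi_{\theta_s}$, so does $f+JP(\psi_{\theta_s}-f)$, which has the required restriction.

We obtain a finite combination $f_s=\sum_wc_{sw}\psi_w$, over rational $w\in U_s$, with

$$\|f_s-\psi_{\theta_s}\|_\infty\le\epsilon/2,\qquad f_s(\gamma)=\psi_{\theta_s}(\gamma)\quad\text{for }|\gamma|\le T. \tag{6}$$

Taking $\gamma=0$ shows that $\sum_wc_{sw}=1$.

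*Step 4: The monoid.* Let $M_0$ be the additive group $\mathbb Z_q$ with a new identity $\circ$ adjoined. For $y\in Y$, put $\chi_y(t)=y^t$. Put $\chi_0(t)=0$ for every $t\in\mathbb Z_q$, including $t=0$. With the value $1$ at $\circ$, these are characters of $M_0$.

Let $N$ be a common denominator of all the pairs $w$ used in Step 3, for all $s$. Put $M=M_0^N\times M_0^N$. To draw from $\mu$, choose the first half with probability $\omega$ and the second half otherwise. Place $1\in\mathbb Z_q$ at a uniformly chosen coordinate of that half, and $\circ$ everywhere else.

Given one of the pairs $w\in U_s$, label the coordinates of half $b$ with $Nw_b(y)$ copies of each $y\in Y$, and label the remaining coordinates with $0$. The product of the corresponding characters is a character $\chi$ of $M$. By Equation 5,

$$\chi(\mu)=\omega\hat w_1(1)+(1-\omega)\hat w_2(1)=z_s .$$

Let $\Phi_w$ be the average of $\chi$ over all permutations of the labels within each half. Such averages are products of multivariate Krawtchouk polynomials (see Diaconis and Griffiths, 2014). Define $\phi_s=\sum_wc_{sw}\Phi_w$ and $\phi_0\equiv1$. Then Equation 4 holds.

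Call an entry of $g\in M$ *active* if it is not $\circ$. Let $\gamma(g)_{bt}$ count the entries equal to $t$ in half $b$, and suppose that $g$ has $l$ active entries. Both $\Phi_w(g)$ and $\psi_w(\gamma(g))$ are expectations of the same product over these entries. The labels are sampled without replacement in the first case and with replacement in the second. Bounding the chance of a repeated draw shows that the two differ by at most $l^2/N$.

The product vanishes if a label $0$ is drawn. Hence both expectations have modulus at most $\kappa^l$, where $\kappa<1$ is the larger of the masses of $w_1$ and $w_2$. Therefore

$$|\Phi_w(g)-\psi_w(\gamma(g))|\le\min\{l^2/N,\ 2\kappa^l\},$$

which tends to zero uniformly in $g$ as $N\to\infty$. The coefficients $c_{sw}$ do not depend on $N$. By Equation 6, we can thus fix $N$ so that

$$|\phi_s(g)-\psi_{\theta_s}(\gamma(g))|\le\epsilon\qquad\text{for all }g\text{ and }s. \tag{7}$$

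*Step 5: Near and far elements.* Call a profile *short* if all its entries are represented by integers $|t|\le T$, and the sum $(i,j)$ of their degrees satisfies $i+j\le T$. For such a profile, $\psi_{\theta_s}(\gamma)=z_s^i\bar z_s^j$. For any other profile, $|\psi_{\theta_s}(\gamma)|\le\rho^{T+1}$. By Equation 7, $g$ is far if $\gamma(g)$ is not short.

Suppose that $\gamma(g)$ is short, with degree $(i,j)$. Equation 7 gives the approximation required of a near element. It remains to prove the exact statement.

Let $t_1,\dots,t_l$ be the active entries in half $b$. By inclusion–exclusion over set partitions, that half contributes to $\Phi_w(g)$ the factor

$$\frac{1}{N(N-1)\cdots(N-l+1)}\sum_{\mathcal P}\ \prod_{B\in\mathcal P}(-1)^{|B|-1}(|B|-1)!\;N\,\hat w_b\Big(\sum_{a\in B}t_a\Big),$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,l\}$. Thus

$$\Phi_w(g)=\sum_{\gamma'}a_{\gamma'}\psi_w(\gamma'),$$

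where each $\gamma'$ arises from $\gamma(g)$ by repeatedly replacing two entries of one half by their sum. The coefficients do not depend on $w$. The formula holds for every labeling, and labeling every coordinate with the root $1$ shows that $\sum a_{\gamma'}=1$.

Replacing two entries by their sum preserves $i-j$. It does not increase $i+j$, because an entry contributes $|t|$ if $t\ne0$ and $2$ if $t=0$, and these contributions are subadditive. It cannot produce degree $(0,0)$, because the new entry is active. Hence each $\gamma'$ is short, with degree $(i',j')\preceq(i,j)$.

Short profiles have at most $T$ entries, so the exact part of Equation 6 gives

$$\phi_s(g)=\sum_{\gamma'}a_{\gamma'}\,z_s^{i'}\bar z_s^{j'} .$$

The coefficients do not depend on $s$. The formula also holds for $s=0$, because they sum to $1$. Therefore $g$ is near. $\square$

### 4.3 Sufficiency

Assume (P), (S), and (A). Choose $\rho\in(0,1)$ larger than every $|\lambda_{rs}|$ with $s\ge1$. Because $v_0=\pi$ is positive, there is an $\eta>0$ such that

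$$z_0=1\ \text{ and }\ |z_s|\le2\eta\ \ (s\ge1)\quad\Longrightarrow\quad\operatorname{Re}L_x(z)>0\ \text{ for all }x. \tag{8}$$

Choose $T\ge1$ with $\rho^{T+1}\le\eta$.

Points with cyclotomic entries are dense in the affine space $H_r\cap\{z_0=1\}$. Take a small real simplex in that space with $\lambda_r$ in its relative interior, and perturb its vertices. This gives a convex combination

$$\lambda_r=\sum_u\alpha_{ru}z^{(ru)}$$

of cyclotomic points of the space that are as close to $\lambda_r$ as we wish.

An *$(i,j)$-product* is a product with, for each $r$, exactly $i_r$ factors among the $z^{(ru)}$ and $j_r$ among their conjugates. Choose the points so close to $\lambda_r$ that $|z^{(ru)}_s|\le\rho$ for $s\ge1$, and that every $(i,j)$-product $Z$ satisfies

$$\operatorname{Re}L_x(Z)\ge p_x(i,j)/2\quad\text{whenever }|i|+|j|\le T\text{ and }p_x(i,j)>0. \tag{9}$$

These are finitely many requirements.

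Let $B$ be the total number of points, and put $\epsilon'=(1+\epsilon)^B-1$. Choose $\epsilon>0$ so small that $\epsilon'\le\eta$, and that

$$\epsilon'\sum_s|v_s(x)|\le p_x(i,j)/2$$

in each case covered by Equation 9.

Apply Lemma 1 to each $z^{(ru)}$, obtaining $M_{ru}$, $\mu_{ru}$, and $\phi^{(ru)}$. Let $M=\prod_{r,u}M_{ru}$, and regard each $\mu_{ru}$ as a distribution on $M$ with the identity in all other components. Define

$$\mu_r=\sum_u\alpha_{ru}\mu_{ru},\qquad\phi(g)=\prod_{r,u}\phi^{(ru)}(g_{ru}),\qquad R(g,\cdot)=\operatorname{Re}L(\phi(g)).$$

By Equation 4, $\sum_{g'}\mu_r(g')\phi(gg')=\lambda_r\phi(g)$ and $\phi(1)=\mathbf 1$. Hence

$$\mu^jR=\operatorname{Re}L(\lambda^j)=\delta K^j .$$

For $s\ge1$, the entries of $v_s$ sum to zero, because $v_s$ is a left eigenvector of a stochastic matrix with eigenvalue other than $1$. Since $\phi_0\equiv1$, the rows of $R$ sum to $1$. It remains to show that $R(g,x)\ge0$.

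Every factor of $\phi(g)$ has norm at most $1+\epsilon$. If some component of $g$ is far, then $|\phi_s(g)|\le\rho^{T+1}+\epsilon'\le2\eta$ for $s\ge1$, and Equation 8 applies.

Otherwise all components are near. Add their degrees within each type to obtain $(i,j)$. Then $\phi(g)$ is within $\epsilon'$ of an $(i,j)$-product, and

$$\phi(g)\in\sum_{(i',j')\preceq(i,j)}H(i',j'). \tag{10}$$

By (P), the following cases are exhaustive.

1. If $|i|+|j|>T$, then again $|\phi_s(g)|\le2\eta$ for $s\ge1$, and Equation 8 applies.
2. If $|i|+|j|\le T$ and $p_x(i,j)>0$, then $R(g,x)\ge0$ by Equation 9 and the choice of $\epsilon$.
3. If $p_x(i,j)=0$, then (S) gives $p_x(i',j')=0$ for every term in Equation 10. By (A), $L_x$ vanishes on each term, so $R(g,x)=0$.

Thus $R$ is stochastic, and we have a uniform representation. This completes the proof of Theorem 2. $\square$

## 5 Classes of Temporal Interaction

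We now apply the criterion to four classes. By Theorem 1, each unbounded kernel below needs exactly $n+1$ hidden states for $n$ causes, so no atemporal representation improves on counting the causes that are on.

1. **Positive reversible kernels:** *Every commuting family of reversible kernels with positive entries is bounded.*

   Reversible kernels are diagonalizable with real eigenvalues, so $p(i,j)=\delta K^{i+j}$. Zeros occur only at $(i,j)=(0,0)$, where (S) and (A) hold trivially.

2. **Binary effects:** *The kernel*
   $$K=\begin{pmatrix}1-b&b\\ a&1-a\end{pmatrix}$$
   *is unbounded if and only if $b=1$ and $a$ is not cyclotomic.*

   The nonergodic cases are $b=0$, $a=0$, and $a=b=1$. They give a constant effect, the noisy-or, and parity, all of which are bounded.

   In the remaining cases, $\lambda=(1,\,1-a-b)$ and $p(i,j)=\delta K^{i+j}$. For $l\ge1$, the vector $\delta K^l=\pi+(1-a-b)^l(\delta-\pi)$ has a zero only when $b=1$ and $l=1$, at state $0$. So (P) and (S) hold, and (A) can fail only when $b=1$. Then $\lambda=(1,-a)$. If $a$ is cyclotomic, $H_1=\mathbb C\lambda$ and (A) holds. Otherwise $H_1=\mathbb C^2$, and (A) fails because $L_0(\mathbf 1)=1$.

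3. **Graded effects:** *Suppose that $K(x,y)>0$ exactly when $|x-y|\le1$. Let $1,\xi_1,\dots,\xi_{k-1}$ be the eigenvalues of $K$. Then $K$ is bounded if and only if all ratios $(1-\xi_s)/(1-\xi_t)$ are cyclotomic. If $K$ has rational entries, it is bounded if and only if its characteristic polynomial has an abelian Galois group over $\mathbb Q$.*

   Such a kernel is ergodic and reversible, and $p_x(i,j)=0$ exactly when $i+j<x$. Hence (P) and (S) hold. The vectors $\delta,\delta K,\dots,\delta K^{k-1}$ are independent, so $d=k-1$ and $L$ is a bijection. It maps the plane $Q=\operatorname{span}(\mathbf 1,\lambda)$ onto the vectors supported on states $0$ and $1$.

   Condition (A) at $(i,j)=(1,0)$ therefore says that $H_1\subseteq Q$. Conversely, this inclusion puts $H(i,j)$ inside $\operatorname{span}(\mathbf 1,\lambda,\dots,\lambda^{i+j})$, which gives all of (A).

   The inclusion holds exactly when $Q$ is cyclotomic, because it implies $Q=H_1+\mathbb C\mathbf 1$. In turn, $Q$ is cyclotomic exactly when the line $Q\cap\{z_0=0\}=\mathbb C(\mathbf 1-\lambda)$ is. This is the condition on the ratios.

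   For rational $K$, the sum $\sum_s(1-\xi_s)=k-\operatorname{tr}K$ is a positive rational. So the ratios are cyclotomic exactly when the eigenvalues are. The Kronecker–Weber theorem states that a finite Galois extension of $\mathbb Q$ is abelian exactly when it lies in a cyclotomic field, which gives the last claim.

4. **Cyclic effects:** *The unbounded kernels on three states contain a nonempty open set.*

   Consider
   $$K=\begin{pmatrix}0&1&0\\0&0&1\\ \tfrac12&0&\tfrac12\end{pmatrix}.$$
   Its stationary distribution is $\pi=(\frac14,\frac14,\frac12)$, and its other eigenvalues are the nonreal roots of $X^2+\frac12X+\frac12$. Let $\Pi$ have every row equal to $\pi$. Comparing eigenvalues gives $K^*=-\frac12I+\frac52\Pi-K$, so
   $$\delta K^*=\left(\tfrac18,\,-\tfrac38,\,\tfrac54\right).$$
   Condition (P) fails. The eigenvalues are simple, so it also fails for all nearby kernels, including rational kernels with positive entries.

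## 6 Consequences for Assessment and Inference

Similar assessments can fall on opposite sides of the dichotomy. Consider a symmetric graded kernel on four levels. If the three probabilities of moving between adjacent levels are all $1/4$, the nonzero eigenvalues of $4(I-K)$ are $2$ and $2\pm\sqrt2$, and the kernel is bounded. If the last probability is changed to $1/2$, they become the roots of

$$X^3-8X^2+17X-8 .$$

This cubic has no rational root, and its discriminant $316$ is not a square. Its Galois group is $S_3$, so the kernel is unbounded. Table 1 collects several examples.

| Kernel | Condition that fails | Hidden states for $n$ causes |
| --- | --- | --- |
| Binary, $b<1$ | none | bounded |
| Binary, $b=1$, $a=2^{-1/2}$ | none | bounded |
| Binary, $b=1$, $a=2^{-1/3}$ | (A) | $n+1$ |
| Four levels, steps $\frac14,\frac14,\frac14$ | none | bounded |
| Four levels, steps $\frac14,\frac14,\frac12$ | (A) | $n+1$ |
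| Three-state cycle of Section 5 | (P) | $n+1$ |

Table 1: Hidden states needed for an exact atemporal representation.

Even among bounded kernels, the number of hidden states cannot be bounded in terms of $k$. For each $n$, the set $\{K:h_\infty\le n\}$ is closed: there are finitely many monoids of size at most $n$, their distributions and readouts range over compact sets, and Equation 2 is preserved under limits. Hence every kernel close enough to an unbounded one has $h(n)=n+1$. In particular, for each $n$, some binary kernel with positive rational entries has $n<h_\infty<\infty$.

These lower bounds do not affect inference along a temporal chain, which uses $k$ states in any ordering. They apply to methods that combine independent contributions through a common operator. A model assessed in temporal form may therefore be much smaller than any exact atemporal translation of it.

## 7 Conclusions

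Temporal causal independence is strictly more general than its decomposable atemporal counterpart, even when the latter has a noisy readout and any fixed number of hidden states. For commuting, ergodic, diagonalizable kernels, conditions (P), (S), and (A) describe the difference exactly. For a single binary kernel, the classification needs no further hypothesis.

Theorem 1 holds for all commuting kernels, and the necessity half of Theorem 2 holds for all diagonalizable ones. We have not found the exact criterion for kernels with absorbing states or nontrivial Jordan blocks. Our construction also gives no useful estimate of $h_\infty$ when it is finite.
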